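# Sharp lower bounds on the dimension of parameter-free composite exact penalty functions for nonsmooth convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex programs in $n\ge2$ variables that satisfy Slater's condition and have a nonempty bounded solution set. We ask how many variables are needed to replace such a program by the minimization of one convex function, when neither a multiplier bound nor a feasible point is known. For composite formulas, which combine finitely many values of the data and of their perspectives by a fixed monotone convex rule, we prove that the least number is exactly $2n+1$. It is exactly $2n$ if a strict upper bound on the optimal value is known. We also treat arbitrary rules that keep the original variables, reproduce the whole solution set, and read the data within a fixed distance of finitely many points depending semialgebraically on the variables. These need at least $2n-1$ variables, even for 1-Lipschitz data with a known upper bound. In particular, no fixed number of proximal steps on the improvement function yields an exact convex merit function in the original variables.

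**Keywords** Nonsmooth optimization, convex constraint, improvement function, exact penalty function, minimal lifting

## 1 Introduction

A requirement is often enforced by a fine. Suppose that an activity level $x$ costs $x$, that it must satisfy $-\alpha x\le0$ with $\alpha>0$, and that each unit of violation is fined $\varrho$. The total cost $x+\varrho\max\{-\alpha x,0\}$ has $0$ as its only minimizer precisely when $\varrho>1/\alpha$, so no fine works for all $\alpha$. The same difficulty arises for the general problem

$$\text{minimize}\quad f(x)\quad\text{s.t.}\quad c(x)\le0,\tag{1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are convex and $n\ge2$. Let $\mathcal P$ be the class of problems (1) that have a Slater point, that is, a point with $c(x)<0$, and a nonempty bounded solution set. Let $\mathcal P_0$ be the subclass with optimal value $f^*<0$. Working in $\mathcal P_0$ amounts to knowing a strict upper bound on $f^*$.

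Classical exact penalty functions need a parameter that dominates a Lagrange multiplier [3, 17]. General accounts are given in [5, 6]. Huyer and Neumaier [7] add one variable to the problem, but retain a parameter that must be large enough. Renegar's transformation [10] has no such parameter, but starts from a strictly feasible point. The infeasible bundle method of Sagastizábal and Solodov [13] needs neither. It works with the improvement function

$$h_x(y)=\max\{f(y)-f(x),\,c(y)\},$$

which changes whenever the center $x$ moves.

Shen, Guo and Pang [14] go further and propose to minimize the single function

$$H(x)=\min_y\Big\{h_x(y)+\tfrac12\|y-x\|_M^2\Big\}\tag{2}$$

by the quasi-Newton bundle method of Mifflin, Sun and Qi [9]. Their analysis treats $H$ as a smooth convex function whose minimizers solve (1). Note 1 below shows that $H$ is not such a function. This raises the question of whether some other function is, and how many variables it must have.

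We answer this question for two kinds of reformulation, defined in Section 2. The table gives the least number of variables.

| Kind of reformulation | Class of problems | Least number |
|---|---|---|
| composite formula | $\mathcal P$ | $2n+1$ |
| composite formula | $\mathcal P_0$ | $2n$ |
| finite-range rule | $\mathcal P_0$, 1-Lipschitz data | $2n-1$ or $2n$ |

The main results are the lower bounds. Problem (1) has only one multiplier, and one extra variable turns it into a saddle point problem. In both models, turning it into a convex minimization problem costs essentially a second copy of the whole space.

The question is modeled on the minimal lifting theorems for resolvent splittings of Ryu [12] and of Malitsky and Tam [8]. Another precedent is the theorem of Baillon, Combettes and Cominetti [2] that cycles of projections have no variational characterization. Those results concern different objects, and we know of no published bound of this kind for penalty functions.

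Section 2 defines the two models and prepares the test problems. Section 3 gives the formulas that attain the upper bounds. Section 4 proves the lower bounds for composite formulas, and Section 5 proves the lower bound for finite-range rules. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=\langle x,Mx\rangle$ for a symmetric positive definite matrix $M$, $B(x,r)$ for a closed ball, and $a^+=\max\{a,0\}$.

## 2 Convex reformulations

The first model consists of the functions that are convex by the usual rules of affine substitution, perspective and monotone composition [11, Section 5].

**Definition 2.1** A *composite formula in $m$ variables* consists of the following objects, none of which depends on $f$ or $c$:

- a nonempty open convex set $Z\subseteq\mathbb R^m$;
- affine maps $(X_j,\tau_j):\mathbb R^m\to\mathbb R^n\times\mathbb R$, $j=0,\dots,q$, with $\tau_j>0$ on $Z$;
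- a convex function $\Psi:Z\times\mathbb R^q\times\mathbb R^q\to\mathbb R$ that is nondecreasing in each of its last $2q$ arguments.

With $\xi_j=X_j/\tau_j$, the formula assigns to problem (1) the convex function

$$\Phi_{f,c}(z)=\Psi\Big(z,\ \big(\tau_j(z)f(\xi_j(z))\big)_{j=1}^q,\ \big(\tau_j(z)c(\xi_j(z))\big)_{j=1}^q\Big),\qquad z\in Z.$$

It is *exact* on a class if, for every problem in the class, $\Phi_{f,c}$ attains its minimum and $\xi_0$ maps every minimizer to a solution.

We call $\xi_1(z),\dots,\xi_q(z)$ the *probes* of $z$. Their number is arbitrary. Finiteness of $\Psi$ means that a method may start anywhere in $Z$, and it excludes the indicator function of the feasible set.

The second model restricts only where the data are read. It assumes neither monotonicity nor continuity with respect to the data.

**Definition 2.2** A *finite-range rule in $m=n+k$ variables* assigns to each problem of a class a convex function $\Phi_{f,c}:\mathbb R^n\times\mathbb R^k\to\mathbb R$ with the following property. There are fixed semialgebraic maps $\xi_1,\dots,\xi_q:\mathbb R^m\to\mathbb R^n$ and a fixed $r\ge0$ such that $\Phi_{f,c}(z)$ depends only on $z$ and on the restrictions of $f$ and $c$ to $\bigcup_jB(\xi_j(z),r)$. The rule is *exact* if the minimizers of $x\mapsto\inf_w\Phi_{f,c}(x,w)$ are always precisely the solutions of (1).

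**Note 1** Let the problem be in $\mathcal P$. At a solution $\bar x$ we have $h_{\bar x}\ge0=h_{\bar x}(\bar x)$, so $H(\bar x)=0$. If $x$ is feasible and not optimal, some Slater point $y$ has $f(y)<f(x)$, and a short step from $x$ towards $y$ shows that $H(x)<0$. Thus the solutions *maximize* $H$ on the feasible set.

For example, take $f(x)=\frac12\|x\|^2$, $c\equiv-1$ and $M=I$. Near $0$ the minimizer in (2) is $y(x)=x/2$, and $H(x)=-\frac14\|x\|^2$. This function is concave, and its gradient is the negative of the vector $M(x-y(x))$ used in [14].

For 1-Lipschitz data, $\|y(x)-x\|\le\|M^{-1}\|$. Hence $H$ has the locality property of Definition 2.2. So does every function computed from a fixed number of successive proximal steps and from values and subdifferentials at the resulting points.

Both lower bounds place a problem of dimension $d\in\{1,2\}$ inside $\mathbb R^n$ so that the auxiliary variables give no view of its distant parts. We use two facts about a semialgebraic family of sets:

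- The number of connected components of its members is uniformly bounded [15, Chapter 3].
- If its members have dimension at most $l$, the part of any member in any ball of radius $t\ge1$ can be covered by $Ct^l$ unit balls, where $C$ depends only on the family [16, Chapter 5].

Throughout, $D=300$ and $R_0=4D+4$. A *placement* consists of a point $x_0\in\mathbb R^n$, a linear isometry $O:\mathbb R^d\to\mathbb R^n$ and a number $\rho\ge2$. Given a placement, we put

$$x_s=x_0+\rho Os,\qquad \Sigma=\{x_s:\|s\|\le D\},\qquad Px=\rho^{-1}O^{\mathrm T}(x-x_0).$$

**Lemma 2.1** *Let $\Pi(x)\subseteq\mathbb R^n$, $x\in\mathbb R^n$, be a semialgebraic family of sets of dimension at most $n-d$. Let $S\subset B(0,D)\subset\mathbb R^d$ be finite and let $R\ge1$. There is a placement such that, for all $s\in S$,*

$$\operatorname{dist}(x,\Sigma)\le R\ \text{ and }\ \operatorname{dist}(x,\Pi(x_s))\le R\quad\Longrightarrow\quad\|Px-s\|\le1.\tag{3}$$

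*One may also require that $\Sigma$ be at distance greater than $R$ from finitely many given hyperplanes and, if $d=1$, that the line containing $\Sigma$ be farther from the origin than a given number.*

*Proof* Below, $C$ denotes constants independent of $x$, $t$ and $N$. Choose $O$ uniformly at random, let $E$ be its range, and put

$$J(x,E)=\{\|e\|:\ e\in E,\ \operatorname{dist}(x+e,\Pi(x))\le2R\}.$$

These sets form a semialgebraic family, so each is a union of at most $C$ intervals.

Fix $x$ and $t\ge10R$. Cover $\Pi(x)\cap B(x,3t)$ by $Ct^{n-d}$ unit balls and enlarge their radii to $4R$. Every point $x+e$ contributing to $J(x,E)\cap[t,2t]$ lies in an enlarged ball whose center is at distance at least $t/2$ from $x$. The space $x+E$ meets such a ball with probability at most $Ct^{d-n}$, and the ball contributes length at most $8R$. Hence the expected length of $J(x,E)\cap[t,2t]$ is at most $C$.

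It follows that $[2^i,2^{i+1}]\subseteq J(x,E)$ has probability at most $C2^{-i}$ for $i\ge0$. A dyadic interval that meets $J(x,E)$ without being contained in it contains one of its boundedly many endpoints. So the expected number of $i\ge0$ for which $[2^i,2^{i+1}]$ meets $J(x,E)$ is at most $C$.

Choose $\rho$ independently and uniformly among $N$ consecutive powers of $2$, all at least $2R$. Then, for every $x$,

$$\Pr\big\{J(x,E)\cap[\rho/2,\,2D\rho]\ne\emptyset\big\}\le C/N.$$

Fix $N$ with $C|S|/N<1/2$, and choose $x_0$ independently and uniformly in $B(0,\Lambda)$. The vectors $x_s-x_0$ are bounded. Therefore, as $\Lambda\to\infty$, the total variation distance between the laws of $(x_s,O,\rho)$ and $(x_0,O,\rho)$ tends to zero. The probability that one of the additional requirements fails also tends to zero; for the line this uses $n\ge2$. Thus some placement meets those requirements and has $J(x_s,E)\cap[\rho/2,2D\rho]=\emptyset$ for all $s\in S$.

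Let $x$ be as in (3), and let $x_{s'}$ be its nearest point in $\Sigma$. Then $\rho\|s'-s\|$ belongs to $J(x_s,E)$ and is at most $2D\rho$, so $\|s'-s\|<1/2$. Since $\|Px-s'\|\le R/\rho\le1/2$, we obtain (3). □

A *profile* is a convex 1-Lipschitz function $p:\mathbb R^d\to\mathbb R$ with $p(0)\le D$. Given a placement and a vector $e$ with $O^{\mathrm T}e=0$ and $\|e\|\le1$, define

$$W(x)=\operatorname{dist}(x,\Sigma+e)-1,\qquad p^\sharp(x)=\max\{p(Px),W(x)\},\qquad \Omega=\{x:\operatorname{dist}(x,\Sigma)\le R_0\}.$$

The function $p^\sharp$ is convex and 1-Lipschitz. If $\delta=\operatorname{dist}(x,\Sigma)$, then $p(Px)\le2D+\delta/2$ and $\delta-2\le W(x)\le\delta$. Consequently

$$p^\sharp=W\ \text{ outside }\Omega,\qquad -1\le p^\sharp\le R_0\ \text{ on }\Omega.\tag{4}$$

## 3 Specific formulas

We first give the upper bounds. Put

$$\psi(a,b)=\max_{0\le\theta\le1}\{\theta^2a+(1-\theta)^2b\}.$$

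This function is convex, nondecreasing and positively homogeneous, and $\psi(a,b)\ge\max\{a,b\}$. For $a,b<0$ the maximum is attained at $\theta=b/(a+b)$ and equals $ab/(a+b)<0$. This is the scalar case of the variational formula for the parallel sum [1]. Define

$$F_t(x,y)=c^+(x)+\psi\big(f(x)-t,\ \max\{f(y)-t,\,c(y),\,-1\}\big).\tag{5}$$

For a problem in $\mathcal P$, let $\mu\ge0$ be a Lagrange multiplier, so that $f+\mu c\ge f^*$ [11, Theorem 28.2]. The function

$$\Delta(x)=f(x)-f^*+(\mu+1)c^+(x)$$

is nonnegative and vanishes exactly at the solutions. The next lemma rests on the classical bound for $\mu$ in terms of a Slater point.

**Lemma 3.1** *Suppose that $b=\max\{f(y)-t,c(y),-1\}<0$, and put $a=f^*-t$. Then $a\le b$. With $\theta=b/(a+b)$, we have*

$$F_t(x,y)\ge\psi(a,b)+\theta^2\Delta(x)\quad\text{for all }x,$$

*with equality when $x$ is a solution.*

*Proof* The point $y$ is feasible, so $a\le f(y)-t\le b$ and $\theta\le1/2$. Moreover, $\mu|b|\le\mu|c(y)|\le f(y)-f^*\le|a|$. Hence $\theta^2\mu\le ab/(a+b)^2\le1/4$, and so $\theta^2(\mu+1)\le1$. Using this $\theta$ in the definition of $\psi$ gives

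$$F_t(x,y)\ge\psi(a,b)+\theta^2(f(x)-f^*)+c^+(x)\ge\psi(a,b)+\theta^2\Delta(x).$$

Equality at solutions follows from (5). □

To remove the level $t$, let $Z=\{(X,Y,\tau)\in\mathbb R^{2n+1}:\tau>0\}$ and $Q=\|Y\|^2+\tau^2-1$. Put

$$\beta(Y,\tau)=\max\{\tau f(Y/\tau)+Q,\ \tau c(Y/\tau),\ -\tau\},$$

$$\widehat F(X,Y,\tau)=\tau c^+(X/\tau)+\psi\big(\tau f(X/\tau)+Q,\ \beta(Y,\tau)\big).\tag{6}$$

**Theorem 3.1** (i) *The function $F_0$, with $\xi_0(x,y)=x$, is a composite formula and a finite-range rule in $2n$ variables. It is exact on $\mathcal P_0$ in both senses.*

(ii) *The function $\widehat F$, with $\xi_0=X/\tau$, is a composite formula in $2n+1$ variables that is exact on $\mathcal P$.*

*Proof* The required forms can be read from (5) and (6).

(i) The function $b(y)=\max\{f(y),c(y),-1\}$ is negative at Slater points close to a solution. The set $\{b\le0\}$ is compact, because a common direction of recession of $f$ and $c$ would make the solution set unbounded. So $b$ attains a minimum $b^*<0$ at some $y^*$.

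Since $F_0(x,y)\ge b(y)$, Lemma 3.1 shows that the minimum of $F_0$ is $F^*=\psi(f^*,b^*)<0$. It is attained at $(\bar x,y^*)$ for every solution $\bar x$. If $F_0(x,y)\le F^*/2$, then $b(y)\le F^*/2$, and hence $\theta\ge\theta_0:=F^*/(4f^*)>0$. Therefore

$$\inf_yF_0(x,y)\ge\min\{F^*/2,\ F^*+\theta_0^2\Delta(x)\},$$

which exceeds $F^*$ unless $x$ is a solution.

(ii) Let $\Gamma(Y,\tau)=\psi(\tau f^*+Q,\beta(Y,\tau))$. This function is negative when $Y/\tau$ is a fixed Slater point and $\tau$ is small. For $\delta>0$, the inequality $\Gamma\le-\delta$ implies $\tau\ge\delta$ and $\tau f^*+Q\le0$, so it defines a compact set. Thus $\Gamma$ attains a negative minimum.

Where $\beta\ge0$ we have $\widehat F\ge0$. Where $\beta<0$, we use the identity $\widehat F=\tau F_t(X/\tau,Y/\tau)$ with $t=-Q/\tau$. Lemma 3.1 then gives

$$\widehat F(X,Y,\tau)\ge\Gamma(Y,\tau)+\tau\theta^2\Delta(X/\tau),\qquad\theta>0,$$

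with equality when $X/\tau$ is a solution. So $(X,Y,\tau)$ minimizes $\widehat F$ exactly when $(Y,\tau)$ minimizes $\Gamma$ and $X/\tau$ solves (1). □

**Note 2** Since $\widehat F\ge-\tau$, taking the closure of $\widehat F$ adds no minimizers. Its Moreau–Yosida regularization is therefore a convex function on all of $\mathbb R^{2n+1}$ with Lipschitz gradient and the same minimizers. These are the properties that [14] requires of $H$. With exact values and gradients, an Armijo method with uniformly bounded and uniformly positive definite matrices has only minimizers as cluster points [4, Proposition 1.2.1]. We make no claim about its numerical efficiency.

## 4 Lower bound analysis of composite formulas

Throughout this section we fix a composite formula and suppose, for a contradiction, that one of the following holds.

- **Case I:** $m\le2n-1$, and the formula is exact on the uniquely solvable problems in $\mathcal P_0$.
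- **Case II:** $m=2n$, and the formula is exact on the uniquely solvable problems in $\mathcal P$.

We take $d=1$ and $S=\{0,4\}$, and we fix a point $z^\circ\in Z$.

**Lemma 4.1** *There are a placement, a unit vector $e$ with $O^{\mathrm T}e=0$, and constants $C\ge1$ and $t_0\in(0,+\infty]$, with $t_0=+\infty$ in Case I, such that the following statements hold.*

(i) *The function $g(x)=(\langle e,x-x_0\rangle+R_0+1)^+$ vanishes at the probes of $z^\circ$, and $g\ge1$ on $\Omega$.*

(ii) *If $z\in Z$, $s\in S$, $\xi_0(z)=x_s$ and $\xi_j(z)\in\Omega$, then $C^{-1}\le\tau_j(z)/\tau_0(z)\le C$.*

(iii) *If in addition $\tau_0(z)<t_0$, then $|P\xi_j(z)-s|\le1$.*

*Proof* Write $(X_j(z),\tau_j(z))=L_j(z,1)$ with $L_j:\mathbb R^{m+1}\to\mathbb R^{n+1}$ linear. Every point of $\mathbb R^n$ is the unique solution of a problem in $\mathcal P_0$, so $L_0$ is onto. Its kernel has dimension $k=m-n\le n$.

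Using a right inverse of $L_0$ and a basis of its kernel, express $(z,1)/\tau_0(z)$ as a linear function of $(x,1,w)$, where $x=\xi_0(z)$ and $w\in\mathbb R^k$. Then $1/\tau_0$ is an affine function of $(x,w)$, and

$$\frac{\tau_j}{\tau_0}\,(\xi_j,1)=T_j(x,1)+B_jw\tag{7}$$

for fixed matrices $T_j$ and $B_j$. Since $k\le n$, some nonzero linear functional $\ell_j$ on $\mathbb R^{n+1}$ vanishes on the range of $B_j$. Let

$$\Pi(x)=\bigcup_{j:\ \operatorname{rank}B_j\le n-1}\{\xi:\ (\xi,1)\in\mathbb R\,T_j(x,1)+\operatorname{ran}B_j\}.$$

This is a semialgebraic family of sets of dimension at most $n-1$. Apply Lemma 2.1 with $R=R_0$. Require that $\Omega$ miss the sets $\{\xi:\ell_j(\xi,1)=0\}$, each of which is a hyperplane or empty. Require also that the line containing $\Sigma$ be at distance more than $\max_j\|\xi_j(z^\circ)\|+R_0+1$ from the origin. Let $e$ point from the origin to the nearest point of this line. Then (i) holds.

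By (7),

$$(\tau_j/\tau_0)\,\ell_j(\xi_j,1)=\ell_j(T_j(x_s,1)).$$

On the compact set $\Omega$, the function $|\ell_j(\cdot,1)|$ lies between positive constants. The right side depends only on $j$ and $s$, and it must be nonzero if $\xi_j\in\Omega$. This proves (ii).

If $\operatorname{rank}B_j\le n-1$, then $\xi_j(z)\in\Pi(x_s)$, and (iii) follows from (3). Otherwise we are in Case II and $B_j$ is injective. Then (ii) and (7) bound $w$ whenever $\xi_j(z)\in\Omega$, and so they bound $1/\tau_0$. For a small enough $t_0>0$, such a probe cannot lie in $\Omega$ when $\tau_0<t_0$. □

For profiles $p,\chi$ and a number $K\ge1$, consider the test problem

$$f=p^\sharp+Kg-2R_0-2,\qquad c=\chi^\sharp.\tag{8}$$

Suppose that $p\ge0$, that $\chi(v)<0$ for some $v\in[-D,D]$, and that $p$ has a unique minimizer $s$ on $\{\chi\le0\}$, with $|s|\le D$. Then $x_v+e$ is a Slater point. On the feasible set, $f$ equals $p(Px)+K\langle e,x-x_0\rangle$ up to a constant. On $\{W\le0\}$ the inner product is nonnegative, and it vanishes exactly on $\Sigma$. Hence $x_s$ is the unique solution of (8). If $K=1$, the problem belongs to $\mathcal P_0$.

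We call such a pair $(p,\chi)$ *regular at $s$* if, moreover, $p\ge1$ and $s\in S$. Define the convex sets

$$Z_s=\{z\in Z:\ \xi_0(z)=x_s,\ \tau_0(z)<t_0\},\qquad s\in S.$$

The next lemma accounts for the extra variable in Case II. It shows that a large optimal value forces the denominator $\tau_0$ to be small.

**Lemma 4.2** *There is $K\ge1$, with $K=1$ in Case I, such that for every pair regular at $s$, all minimizers of $\Phi_{f,c}$ lie in $Z_s$.*

*Proof* Only Case II needs proof. Fix a regular pair and a value of $K$. Minimizing $\Phi_{f,c}$ is equivalent to minimizing $\Psi(z,a,b)$ subject to $\tau_jf(\xi_j)\le a_j$ and $\tau_jc(\xi_j)\le b_j$ for all $j$. This convex program is strictly feasible, so it has multipliers $\lambda_j,\nu_j\ge0$ [11, Theorem 28.2].

In its Lagrangian, substitute for $a$ and $b$ the values belonging to other data $\tilde f,\tilde c$. This gives, for all $z\in Z$,

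$$\Phi_{\tilde f,\tilde c}(z)\ge\min\Phi_{f,c}+\sum_{j=1}^q\tau_j(z)\big[\lambda_j(\tilde f-f)+\nu_j(\tilde c-c)\big](\xi_j(z)).\tag{9}$$

We claim that for every minimizer $\bar z$ of $\Phi_{f,c}$ there is $j$ with $\lambda_j>0$ and $\xi_j(\bar z)\in\Omega$. Suppose not. Choose $s'\in[-D,D]$ with $s'\ne s$ and $\chi(s')<0$. Replace $p$ by $\tilde p(v)=\epsilon|v-s'|$, where $\epsilon>0$ is so small that $\tilde p\le1$ on $P\Omega$. Then $\tilde f\le f$, with equality outside $\Omega$.

Since $\Omega$ is closed, (9) gives

$$\Phi_{\tilde f,c}(z)\ge\min\Phi_{f,c}\ge\Phi_{\tilde f,c}(\bar z)$$

for all $z$ near $\bar z$. By convexity, $\bar z$ minimizes $\Phi_{\tilde f,c}$. But the new problem has the unique solution $x_{s'}\ne\xi_0(\bar z)$. This proves the claim.

If the lemma fails, there are numbers $K_i\uparrow\infty$ and regular pairs whose functions $\Phi_i$ have minimizers $z_i$ with $\tau_0(z_i)\ge t_0$. After passing to a subsequence, the claim holds with the same index $j$ for all $i$.

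Apply (9) at $z_i$, taking the first problem as $(f,c)$ and the $i$th as $(\tilde f,\tilde c)$. Probes outside $\Omega$ contribute nonnegative terms. For the other probes we use (4) and Lemma 4.1 (i), (ii). The result is

$$\Phi_i(z_i)\ge\min\Phi_1+\tau_0(z_i)\Big[\frac{\lambda_j(K_i-K_1)}{C}-C(R_0+1)\sum_l(\lambda_l+\nu_l)\Big]\longrightarrow+\infty.$$

However, $\Phi_i(z_i)\le\Phi_i(z^\circ)$, and the latter value is independent of $i$ by (4) and Lemma 4.1 (i). This is a contradiction. □

Fix this $K$. The lemma shows in particular that $Z_0$ and $Z_4$ are nonempty. Write $\Phi(z;p,\chi)$ for the function assigned to (8), and put

$$V(s;p,\chi)=\inf_{z\in Z_s}\Phi(z;p,\chi)\in[-\infty,+\infty).$$

Numbers in place of $p$ or $\chi$ denote constant profiles. Lemmas 4.1 and 4.2 give two properties.

(a) If $p\le\tilde p$ and $\chi\le\tilde\chi$ on $[s-1,s+1]$, then $V(s;p,\chi)\le V(s;\tilde p,\tilde\chi)$.

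(b) If $(p,\chi)$ is regular at $s$, then $V(s;p,\chi)=\min_Z\Phi(\cdot\,;p,\chi)\le V(4-s;p,\chi)$.

**Lemma 4.3** *For $a\in[1,2]$ let $A(a)=V(0;a,-1)$. Let $\sigma\in\{1,\frac12,\frac14,\dots\}$. Then:*

(i) *$V(0;a,-\sigma)=V(4;a,-\sigma)=A(a)$;*

(ii) *$A$ is strictly increasing, and hence finite on $(1,2]$;*

(iii) *$V(0;a,\sigma)\ge A(2)$.*

*Proof* (i) Let $\chi$ be a profile with $\chi(0)<0$ and $\chi(4)\le0$. For either $s\in S$ and small $\epsilon>0$, the pair $(a+\epsilon|\cdot-s|,\chi)$ is regular at $s$. By (a) and (b),

$$V(s;a,\chi)\le V(4-s;a+5\epsilon,\chi).$$

For each $z$, the value $\Phi(z;a+5\epsilon,\chi)$ decreases to $\Phi(z;a,\chi)$ as $\epsilon\downarrow0$, so the infima converge too. Therefore $V(0;a,\chi)=V(4;a,\chi)$.

This applies to $\chi=-\sigma$, and also to

$$\chi(v)=\max\{-\sigma',\ \sigma(v-4)/2\},\qquad\sigma'\in\{\sigma,\sigma/2\}.\tag{10}$$

The two profiles (10) agree on $[3,5]$, and each equals its $-\sigma'$ on $[-1,1]$. By (a), $V(0;a,-\sigma)=V(0;a,-\sigma/2)$. Induction gives (i).

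(ii) Let $a<a'$ and $\epsilon=(a'-a)/8$. Put $\tilde p(v)=a+\epsilon|v-4|$ and $p(v)=a+4\epsilon+\epsilon|v|$, so that $\tilde p\le p$. A minimizer $\bar z$ for $(p,-1)$ lies in $Z_0$, so it is not a minimizer for $(\tilde p,-1)$. Hence

$$A(a)\le V(4;\tilde p,-1)<\Phi(\bar z;\tilde p,-1)\le\Phi(\bar z;p,-1)=V(0;p,-1)\le A(a').$$

(iii) The pair $p(v)=a+(v-1)^+$, $\chi(v)=\sigma(4-v)/5$ is regular at $4$. By (i), (a) and (b),

$$A(2)=V(4;2,-\sigma)\le V(4;p,\chi)\le V(0;p,\chi)\le V(0;a,\sigma).\qquad\square$$

Thus, for $a<2$, the function $V(0;a,\cdot)$ jumps at zero. We now show that this contradicts the convexity of $\Psi$.

**Theorem 4.1** *Let $n\ge2$. A composite formula that is exact on the uniquely solvable problems in $\mathcal P_0$ has at least $2n$ variables. One that is exact on the uniquely solvable problems in $\mathcal P$ has at least $2n+1$ variables. Both bounds are attained.*

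*Proof* Attainment is Theorem 3.1. It remains to exclude Cases I and II.

Let $z',z''\in Z_0$, $0<\epsilon<1$ and $z=(1-\epsilon)z'+\epsilon z''$. Put $\omega_j=\epsilon\tau_j(z'')/\tau_j(z)$, so that $\xi_j(z)=(1-\omega_j)\xi_j(z')+\omega_j\xi_j(z'')$. Consider constant profiles satisfying

$$a\le(1-\omega_j)a'+\omega_ja'',\qquad\gamma\le(1-\omega_j)\gamma'+\omega_j\gamma''\qquad\text{whenever }\xi_j(z)\in\Omega.\tag{11}$$

Then

$$\Phi(z;a,\gamma)\le(1-\epsilon)\,\Phi(z';a',\gamma')+\epsilon\,\Phi(z'';a'',\gamma'').\tag{12}$$

Indeed, the same inequality holds for each of the last $2q$ arguments of $\Psi$. For probes $\xi_j(z)$ in $\Omega$, it follows from (11), the convexity of $g$ and the joint convexity of $(x,a)\mapsto\max\{a,W(x)\}$. For the other probes, it follows from (4) and the convexity of $g$ and $W$. Monotonicity and convexity of $\Psi$ give (12).

By Lemma 4.3 (i), there are $z_i\in Z_0$ with $\Phi(z_i;\frac32,-2^{-i})\to A(\frac32)$. Passing to a subsequence, we may assume that $\tau_0(z_i)$ either is bounded or tends to infinity.

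Suppose that it is bounded. Take $z'=z_i$ with $(a',\gamma')=(\frac32,-2^{-i})$, and a fixed $z''\in Z_0$ with $(a'',\gamma'')=(\frac32,1)$. For fixed $\epsilon$, Lemma 4.1 (ii) bounds the weights $\omega_j$ in (11) away from zero. So for large $i$, (11) holds with $a=\frac32$ and with $\gamma$ a sufficiently small power of $\frac12$. Lemma 4.3 (iii) and (12) give, as $i\to\infty$,

$$A(2)\le(1-\epsilon)A(\tfrac32)+\epsilon\,\Phi(z'';\tfrac32,1).$$

Letting $\epsilon\to0$ contradicts Lemma 4.3 (ii).

Suppose instead that $\tau_0(z_i)\to\infty$. Since $A(1)<A(\frac54)$, we can fix $z'\in Z_0$ with $\Phi(z';1,-1)<A(\frac54)$. Take $(a',\gamma')=(1,-1)$, and take $z''=z_i$ with $(a'',\gamma'')=(\frac32,-2^{-i})$. For fixed $\epsilon$ and the indices in (11), Lemma 4.1 (ii) gives

$$1-\omega_j=\frac{(1-\epsilon)\tau_j(z')}{\tau_j(z)}\le\frac{C\tau_j(z')}{\epsilon\,\tau_0(z_i)}\longrightarrow0.$$

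So for large $i$, (11) holds with $(a,\gamma)=(\frac54,-1)$. Then (12) yields

$$A(\tfrac54)\le(1-\epsilon)\,\Phi(z';1,-1)+\epsilon A(\tfrac32).$$

Letting $\epsilon\to0$ contradicts the choice of $z'$. □

## 5 Lower bound analysis of finite-range rules

The function (2) subtracts $f(x)$, so it is not monotone in the data, and Section 4 does not apply to functions of its type. For such functions we use a planar argument that compares different problems around a hexagon.

Suppose that a finite-range rule with $k\le n-2$ is exact on the problems in $\mathcal P_0$ with 1-Lipschitz data. For $i\in\mathbb Z$ and $y\in\mathbb R^2$, put

$$u_i=\Big(\cos\tfrac{(i-1)\pi}3,\ \sin\tfrac{(i-1)\pi}3\Big),\quad s_i=100u_{i-1},\quad b_i=2s_i-s_{i+1},\quad l_i(y)=\langle u_i,y-s_i\rangle+2.$$

These objects have period $6$ in $i$. We have $s_{i+1}-s_i=100u_{i+1}$ and $\|b_i\|=100\sqrt3$, and $s_i$ is the midpoint of $b_i$ and $s_{i+1}$. The following values will be used repeatedly. On the unit disc about each point, they change by at most $1$.

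| | at $b_i$ | at $s_i$ | at $s_{i+1}$ |
|---|---|---|---|
| $l_i$ | $-48$ | $2$ | $52$ |
| $l_{i+1}$ | $-198$ | $-98$ | $2$ |

Let $v=v(y)$ denote the first coordinate, and let $s'=s_0-25u_1$. The points $b_0,s',s_0,s_1$ lie on a horizontal line, with $v=-150,-75,-50,50$ respectively.

Apply Lemma 2.1 with $d=2$, $R=R_0+r$ and

$$\Pi(x)=\bigcup_j\xi_j(x,\mathbb R^k),\qquad S=\{0,4u_1,s'\}\cup\{s_i,b_i,3s_i:\ i\in\mathbb Z\}.$$

Take $e=0$. We use pairs of profiles with $p\ge0$ and with $\chi$ negative somewhere in $B(0,D)$. The problem $f=p^\sharp-R_0-1$, $c=\chi^\sharp$ then has 1-Lipschitz data and a compact feasible set, and it belongs to $\mathcal P_0$.

The convex function $\inf_w\Phi_{f,c}(\cdot,w)$ is either finite everywhere or identically $-\infty$, and exactness excludes the second possibility. Hence

$$V(s;p,\chi)=\inf_w\Phi_{f,c}(x_s,w)$$

is a finite convex function of $s\in B(0,D)$. It has two further properties. The first follows from (3) and (4), and the second from exactness.

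(c) For $s\in S$, the value $V(s;p,\chi)$ depends only on $s$ and on the restrictions of $p$ and $\chi$ to $B(s,1)$.

(d) If $s\in B(0,D)$ minimizes $p$ on $\{\chi\le0\}$, then $s$ minimizes $V(\cdot\,;p,\chi)$. At every point of $B(0,D)$ where $p>p(s)$, the value of $V$ is strictly larger.

By (d), $V(\cdot\,;a,-\sigma)$ is constant for $a\in[0,1]$ and $\sigma\in\{1,\frac12,\frac14,\dots\}$. This constant does not depend on $\sigma$. To see this, regard the two profiles (10) as functions of the first coordinate. For each of them, (d) gives equal values at $0$ and $4u_1$. By (c), the two values at $4u_1$ coincide, and the values at $0$ are the constants for $\sigma$ and $\sigma/2$. Denote the common constant by $A(a)$.

**Lemma 5.1** *$A(a)\le A(0)$ for all $a\in[0,1]$.*

*Proof* Let $p=(v+100)^+$. For $i\le0$ put $\alpha_i=64^i$ and $V_i=V(s_i;p,\alpha_il_i)$. For $i<0$ define

$$\chi_i=\max\{-\alpha_i,\ \alpha_il_i,\ \alpha_{i+1}l_{i+1}\},\qquad\tilde\chi_i=\max\Big\{\chi_i,\ \frac{\alpha_i(v(b_i)-v)}{300}\Big\}.$$

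By the table, both profiles equal $\alpha_il_i$ on $B(s_i,1)$ and $\alpha_{i+1}l_{i+1}$ on $B(s_{i+1},1)$.

The profile $\tilde\chi_i$ vanishes at $b_i$ and is negative just to the right of it. Its feasible points satisfy $v\ge v(b_i)$, and $p$ is nondecreasing in $v$. By (d), $b_i$ minimizes $V(\cdot\,;p,\tilde\chi_i)$. Convexity on $[b_i,s_{i+1}]$ and (c) give

$$V_i\le V_{i+1}\qquad(i<0).\tag{13}$$

Now let $i$ be a negative multiple of $6$, and use the pair $(p,\chi_i)$. On $B(b_0,1)$ it equals $(0,-\alpha_i)$. So $b_0$ minimizes $V(\cdot\,;p,\chi_i)$, with value $A(0)$.

On $B(s',1)$ this pair agrees with $(\max\{a,p\},-\alpha_i)$, because $p(s')=25$, $l_0(s')=-10.5$ and $l_1(s')=-123$. For the latter pair, $V$ has minimum $A(a)$, attained at $b_0$. Hence $V(s';p,\chi_i)\ge A(a)$. Convexity along the line through $b_0,s',s_0,s_1$ now gives

$$V_i\ge A(a),\qquad V_{i+1}-V_i\ge V_i-A(0)\ge A(a)-A(0).$$

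Together with (13), this yields

$$V_0-A(a)\ge V_0-V_{-6N}\ge N\big(A(a)-A(0)\big)$$

for every $N\ge1$. The assertion follows. □

**Theorem 5.1** *Let $n\ge2$. A finite-range rule that is exact on the problems in $\mathcal P_0$ with 1-Lipschitz data has at least $2n-1$ variables.*

*Proof* Otherwise $k\le n-2$, and the preceding construction applies. For $i\ge0$ put

$$\beta_i=\frac{(3/4)^i}{300},\qquad a_0=0,\qquad a_{i+1}=a_i+53\beta_i,\qquad p_i=a_i+\beta_il_i.$$

Then $a_i<212/300<1$. Define the profiles

$$\hat p_i(y)=\max\{a_i,\ p_i(y),\ p_{i+1}(y),\ \|y\|-200\}.$$

The table and the inequality $53<\frac34\cdot97$ show that

$$\hat p_i=a_i\ \text{on }B(b_i,1),\qquad\hat p_i=p_i\ \text{on }B(s_i,1),\qquad\hat p_i=p_{i+1}\ \text{on }B(s_{i+1},1).$$

Let $U_i=V(s_i;\hat p_i,-1)$. By (c), the convex function $V(\cdot\,;\hat p_i,-1)$ takes the values $A(a_i)$, $U_i$ and $U_{i+1}$ at $b_i$, $s_i$ and $s_{i+1}$. The midpoint inequality and Lemma 5.1 give

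$$U_{i+1}-A(0)\ge2\big(U_i-A(0)\big).$$

Since $\hat p_0(s_0)>0=\hat p_0(b_0)$, property (d) gives $U_0>A(0)$. Therefore $U_i\to+\infty$.

On the other hand, on each disc $B(3s_j,1)$ we have $p_i,p_{i+1}<2$, and so $\hat p_i(y)=\|y\|-200$ there. By (c), the six values $V(3s_j;\hat p_i,-1)$ do not depend on $i$. The point $s_i$ lies in the convex hull of the points $3s_j$, so $U_i$ is bounded above. This is a contradiction. □

**Corollary 5.1** *Let $n\ge2$, and fix $M$ and $N$. Starting from $x$, take $N$ successive proximal steps (2). No function of $x$ determined by the resulting $N+1$ points, and by the values and subdifferentials of $f$ and $c$ there, is convex with minimizers equal to the solution set for every problem in $\mathcal P$.*

*Proof* On 1-Lipschitz data, such a function would be an exact finite-range rule with $k=0$, $\xi_1(x)=x$ and $r=N\|M^{-1}\|+1$, by Note 1. But $n<2n-1$. □

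## 6 Conclusions

The regularized improvement function of [14] is not an exact convex merit function, and no function computed from a fixed number of its proximal steps can replace it in the original variables. For $n\ge2$, the composite formulas (5) and (6) have the smallest possible numbers of variables on $\mathcal P_0$ and $\mathcal P$, namely $2n$ and $2n+1$. On $\mathcal P_0$, an arbitrary finite-range rule can save at most one variable. We have not decided whether it can save that one.

The lower bounds concern the minimization of one fixed convex function. They do not restrict methods such as [13], which change the function as they proceed. They also do not cover reformulations that use conjugate functions, projections onto the feasible set, or data-dependent evaluation points at unbounded distance.
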